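# A SAFEGUARDED PRIMAL-DUAL AFFINE SCALING ALGORITHM WITH A DETERMINISTIC $O(n^2\ln\ln n)$ CENTERING STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Sun and Zhu safeguarded the primal-dual affine scaling method by a centering step that reuses the projection matrix of the predictor and costs $O(n^2)$ operations. For a start in the wide neighborhood $\mathcal N_\infty^-(\beta)$, $\beta\le0.1$, they proved the iteration bound $\frac{30n}{\beta}\ln\frac{\mu_0}{\epsilon}$. We give a new deterministic centering step. When it replaces every predictor step of length at most $0.1$, the bound becomes $\lceil\frac{36}{\sqrt\beta}\ln\frac{\mu_0}{\epsilon}\rceil$. The step needs the projection matrix explicitly and costs $O(n^2\ln\ln n)$ operations in exact real arithmetic. The closest earlier method with a comparable iteration count is randomized and takes expected time $O(n^2\ln^4n)$ to recenter. If our step is limited to $O(n^2)$ operations, the iteration bound grows only by the factor $\ln\ln n$. Arbitrary strictly feasible starting points are also covered.

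**Key Words.** Linear programming, affine scaling, wide neighborhood, centering, arithmetic complexity

**Abbreviated Title.** Centering in $O(n^2\ln\ln n)$ operations

**AMS subject classifications.** 90C05, 90C51, 90C60

## 1. Introduction

Let $A$ be an $m\times n$ matrix, $m\le n$. The problems to be solved are

$$\min\{c^Tx \mid Ax=b,\ x\ge0\} \tag{LP}$$

and

$$\max\{b^Ty \mid A^Ty+s=c,\ s\ge0\}. \tag{LD}$$

Write $\mathcal F$ for the set of feasible pairs $(x,s)$ and $\mathcal F^0$ for those with $x>0$, $s>0$. Let $e$ be the vector of ones, "$\circ$" the componentwise product, and $\mu:=x^Ts/n$. The wide neighborhood of the central path is

$$\mathcal N_\infty^-(\beta):=\{(x,s)\in\mathcal F\mid x\circ s\ge\beta\mu e\}.$$

Scalar functions act on vectors componentwise, and $\|\cdot\|$ is the Euclidean norm.

The algorithm of Zhao, Sun and Zhu [15] follows the affine scaling direction to the boundary of $\mathcal N_\infty^-(\beta)$. If this step is short, it also makes a centering step with the projection matrix already at hand. An iteration thus costs one projection matrix and $O(n^2)$ further operations. By their Theorem 3.4, at most $\frac{30n}{\beta}\ln\frac{\mu_0}{\epsilon}$ iterations bring $\mu$ from $\mu_0$ to $\epsilon$.

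The factor $n$ was later reduced to $\sqrt n$ for wide neighborhoods, for instance by Ai and Zhang [1] and, with higher order affine scaling steps, by Potra [13]. Other work lowered the average cost of a short step by updating the linear algebra [11], [2], [6], [4].

The closest result is that of Jiang, Kyng and Zöcklein [10]. From a point whose products $x_is_i$ agree to about two percent, they reduce $\mu$ by a constant factor with one projection matrix. The remaining work is a randomized fixed point computation with expected time $O(n^2\ln^4n)$ [10, Theorem 2.2]. To our knowledge this is the best published bound for that work.

We keep the predictor of [15] and the form of its corrector, and choose the right-hand side of the corrector differently. Suppose that $\beta\le0.1$ and that predictor steps of length at most $0.1$ count as short. Theorem 3.6 then gives the following for a start in $\mathcal N_\infty^-(\beta)$; the row for [10] refers to its own narrow neighborhood.

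| Method | Iterations per unit of $\ln(\mu_0/\epsilon)$ | Work besides the projection matrix |
|---|---|---|
| [15] | $30n/\beta$ | $O(n^2)$, deterministic |
| [10] | $O(1)$ | $O(n^2\ln^4n)$, expected |
| This paper | $36/\sqrt\beta$ | $O(n^2\ln\ln n)$, deterministic |
| This paper | $36\ln\ln n/\sqrt\beta$ | $O(n^2)$, deterministic |

The last row has the cost per iteration of [15] and replaces $n$ by $\ln\ln n$ in its bound. The work in the third row is within a factor $\ln\ln n$ of reading the projection matrix. For comparison, matrix multiplication by circuits with bounded coefficients requires size $\Omega(n^2\ln n)$ [14]. The theorem also allows $1/\sqrt\beta$ to be replaced by $O(\ln(1/\beta))$. Any point of $\mathcal F^0$ may serve as the start, at an additive cost logarithmic in its centrality, as in target-following methods [9].

Several ingredients are borrowed. The description of centering through the reflection $H$ of (2.2) appears in [10], and the identity (3.6) is of the kind that underlies Douglas–Rachford splitting [12]. Penalties that grow exponentially with an accumulated violation are standard for matrix games [7], [5]. Postponing small changes goes back to [11], and tabulating combinations of a few columns is the "Four Russians" device [3].

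The new point is to match the tables to the penalty. Only a few components of our correction can have size about $4^\ell$, so we can afford tables that update of order $\ell$ of them at the price of one. The penalty may then be $\ell$ times steeper in that range. The overhead drops from the number of ranges, $O(\ln n)$, to the harmonic sum $\sum 1/\ell=O(\ln\ln n)$.

We do not obtain a dimension-free iteration bound and an $O(n^2)$ corrector simultaneously. The constants in the operation count are large, and we make no claim about bit complexity or practical speed.

## 2. The Algorithm

Our standing assumptions are:

A1: $\operatorname{rank}(A)=m$, and $n\ge16$, so that $\ln\ln n>1$;

A2: a point $(x_0,s_0)\in\mathcal F^0$ with $\mu_0>\epsilon$ is given.

An *operation* is an exact real arithmetic operation, a square root, a comparison or a memory access.

At a point $(x,s)\in\mathcal F^0$ put

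$$v:=(x\circ s/\mu)^{1/2},\qquad \rho:=\min\{0.1,\ v_1^2,\dots,v_n^2\}. \tag{2.1}$$

Then $\|v\|^2=n$. For $\beta\le 0.1$, the point lies in $\mathcal N_\infty^-(\beta)$ exactly when $\rho\ge\beta$. Let

$$D:=\operatorname{diag}(x^{1/2}\circ s^{-1/2}),\quad P:=DA^T(AD^2A^T)^{-1}AD,\quad Q:=I-P,\quad H:=Q-P. \tag{2.2}$$

Since $P$ is an orthogonal projection, $H$ is an orthogonal matrix. Every step of the algorithm has the form

$$x(f):=x+\sqrt\mu\,DQf,\qquad s(f):=s+\sqrt\mu\,D^{-1}Pf \tag{2.3}$$

for some $f\in\mathbb R^n$.

**Lemma 2.1:** *The pair (2.3) satisfies the equality constraints of (LP) and (LD) for some $y$. With $\tilde x:=v+Qf$ and $\tilde s:=v+Pf$, we have $x(f)=\sqrt\mu D\tilde x$, $s(f)=\sqrt\mu D^{-1}\tilde s$, and*

$$\tilde x+\tilde s=2v+f,\qquad \tilde x-\tilde s=Hf,\qquad \frac{x(f)^Ts(f)}{n}=\Big(1+\frac{v^Tf}{n}\Big)\mu. \tag{2.4}$$

**Proof:** We have $ADQ=0$, and $D^{-1}Pf$ lies in the range of $A^T$. The other assertions follow from $D^{-1}x=Ds=\sqrt\mu\,v$, $P+Q=I$ and $QP=0$. #

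The affine scaling step of length $\theta$ corresponds to $f=-\theta v$. The corrector is based on the following problem. Given $g$ with

$$g\ge-e/2,\qquad \|g\|^2\le2n, \tag{2.5}$$

find $\bar p$ with

$$\bar p\ge0,\qquad |H(\bar p-g)|\le\bar p+2e,\qquad (g+e/2)^T\bar p\le0.501\|g\|^2. \tag{2.6}$$

If $\|g\|\le2$, then $\bar p=0$ is a solution. Otherwise $\bar p$ will be the time average of a piecewise constant vector $p(t)$, which we now construct.

**Parameters.** Let $K$ be the least integer with $B:=4^K\ge\|g\|^2$. Then $K\ge2$ and $B<4\|g\|^2$. Define

$$w_\ell:=1+\Big\lfloor\frac{\min\{\ell,K-\ell\}}{8}\Big\rfloor\quad(0\le\ell\le K),\qquad w_\ell:=1\quad(\ell=-1\text{ or }\ell>K),$$

$$a_{-1}:=0,\qquad a_{\ell+1}:=a_\ell+\frac1{w_\ell},\qquad t_*:=2a_K+4,$$

$$\tau_\ell:=\frac{2^\ell}{80},\qquad d_\ell:=\frac1{240\cdot2^\ell\sqrt{w_\ell}}\qquad(\ell\ge0).$$

Let $u$ be the continuous function that vanishes on $(-\infty,a_0]$, satisfies $u(a_\ell)=4^\ell-1$ for $\ell\ge0$, and is affine between consecutive $a_\ell$.

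**State.** The procedure keeps a time $t$ and vectors $\xi$, $p\ge0$ and $Hp$. Index $i$ has the *height*

$$h_i:=|\xi_i|-t$$

and an integer *level* $\ell_i\ge-1$. It is *active* if $\ell_i\ge0$. Inactive indices have $p_i=0$.

The indices of each level $\ell\ge0$ are partitioned into *groups* of size $w_\ell$, except that one group per level may be smaller. A group $G$ of level $\ell$ stores reference heights $\hat h_i$, $i\in G$. It also stores a *table* of the vectors

$$\sum_{i\in G}z_iH_i,\qquad z\in\mathbb Z^G,\quad\|z\|_1\le2w_\ell,$$

where $H_i$ is the $i$-th column of $H$. To *reset* $G$ means to put

$$\hat h_i:=h_i,\qquad p_i:=\tau_\ell\lfloor u(h_i)/\tau_\ell\rfloor\qquad(i\in G). \tag{2.7}$$

**Centering Procedure:** If $\|g\|\le2$, return $\bar p=0$. Otherwise start at $t=0$ with $\xi=p=0$ and all indices inactive. Keep $p$ constant and let $\xi$ move according to

$$\dot\xi=r:=H(p-g)-q,\qquad q:=\operatorname{sign}(\xi)\circ p, \tag{2.8}$$

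until one of the following events occurs. Process the event and continue. Simultaneous events are processed one at a time.

- **(E1)** *An index $i$ of level $\ell$ reaches $h_i=a_{\ell+1}$, or it is active and reaches $h_i=a_{\ell-1}$.* Change its level to $\ell+1$ or $\ell-1$, respectively. Remove it from its old group, if any. If that group was full and its level has an incomplete group, fill the vacancy from the latter. If $i$ is now inactive, put $p_i:=0$. Otherwise add $i$ to the incomplete group of its new level, or open a new group. Discard empty groups. Reset the at most three groups that changed, rebuild their tables, and update $Hp$ column by column.

- **(E2)** *A group $G$ of level $\ell$ reaches $\|h_G-\hat h_G\|=d_\ell$.* Reset $G$. This changes $p_G$ by $\tau_\ell z$ for an integer vector $z$. Add $\tau_\ell$ times the table entry for $z$ to $Hp$.

At $t=t_*$ return $\bar p:=\frac1{t_*}\int_0^{t_*}p(t)\,dt$. #

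Section 3.1 shows that $r$ is constant between events, that the required table entry exists, and that the number of events is finite. The complete method is as follows.

**Algorithm:** Choose $\epsilon>0$, $\beta\in(0,0.1]$, $\theta_{\min}\in(0,1)$ and $\lambda\in(0,1]$. Start at $(x,s)=(x_0,s_0)$.

0) **Stopping Test:** Stop if $\mu\le\epsilon$. Otherwise form $v,\rho,P,Q,H$.

1) **Predictor Step:** If $\rho<\beta$, put $\theta:=0$. Otherwise let $\theta$ be the largest number in $[0,1]$ such that the segment from $(x,s)$ to $(x(-\theta v),s(-\theta v))$ lies in $\mathcal N_\infty^-(\beta)$. If $\theta>\theta_{\min}$, accept its endpoint and return to 0).

2) **Corrector Step:** Put

$$g:=\sqrt\lambda\,(v-e/2),\qquad\delta:=\sqrt{\lambda\rho}/12. \tag{2.9}$$

Compute $\bar p$ by the Centering Procedure. Move to $(x(f),s(f))$ with $f:=\delta(\bar p-g)$, and return to 0). #

**Remark:** Measured from the end of the short predictor step, the corrector direction is $(DQ\bar\eta,D^{-1}P\bar\eta)$ with $\bar\eta=\sqrt\mu(f+\theta v)$. This is formula (2.6) of [15] with a different vector $\bar\eta$.

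## 3. Complexity

Most of the analysis concerns the corrector. A single energy estimate shows that the Centering Procedure solves (2.6) and also bounds its work. We then show that (2.6) improves both the gap and the centrality. The predictor needs only a short lemma, after which we count the iterations.

### 3.1. Analysis of the corrector step

In Lemmas 3.1–3.3 we assume (2.5) and $\|g\|>2$. Until termination is established in Lemma 3.3, all estimates refer to an arbitrary initial part of the run containing finitely many events.

By (E1) and the continuity of the heights,

$$h_i\le a_0\ \text{ if $i$ is inactive},\qquad a_{\ell_i-1}\le h_i\le a_{\ell_i+1}\ \text{ if $i$ is active}. \tag{3.1}$$

An active index therefore has $|\xi_i|\ge t>0$, and $\xi_i$ keeps its sign while $i$ stays active. Hence $q$ and $r$ are constant between events, and $\|q\|=\|p\|$. For active $i$,

$$\dot h_i=\operatorname{sign}(\xi_i)\,r_i-1. \tag{3.2}$$

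Let $N$ be the number of active indices and $\ell(G)$ the level of a group $G$. Put

$$U:=\sum_iu(h_i),\qquad W:=\sum_Gw_{\ell(G)}4^{\ell(G)},\qquad E:=\|p-u(h)\|.$$

**Lemma 3.1:** *At every event (E2) we have $\|z\|_1\le2w_\ell$. A table of level $\ell$ has at most $16\cdot2^{\ell/2}$ entries. Moreover,*

$$E^2\le\frac W{1600},\qquad \sum_{i\text{ active}}4^{\ell_i}\le W\le4U+4N+\frac B{18}. \tag{3.3}$$

**Proof:** Consecutive $w_\ell$ differ by at most one, so $w_{\ell-1}\le2w_\ell$. The slope of $u$ on $[a_{\ell-1},a_{\ell+1}]$ is therefore at most $3\cdot4^\ell w_\ell$. For a group $G$ of level $\ell$, (3.1) and (E2) give

$$\|u(h_G)-u(\hat h_G)\|\le3\cdot4^\ell w_\ell d_\ell=\tau_\ell\sqrt{w_\ell}. \tag{3.4}$$

At an event (E2), $|z_i|\le|u(h_i)-u(\hat h_i)|/\tau_\ell+1$. Since $|G|\le w_\ell$, (3.4) and the Cauchy–Schwarz inequality give $\|z\|_1\le2w_\ell$. The number of such integer vectors is at most

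$$2^{w_\ell}\binom{3w_\ell}{w_\ell}\le16^{w_\ell}\le16\cdot2^{\ell/2}.$$

By (2.7), $\|p_G-u(\hat h_G)\|\le\tau_\ell\sqrt{w_\ell}$. Together with (3.4) this gives

$$\|p_G-u(h_G)\|^2\le4\tau_\ell^2w_\ell=\frac{w_\ell4^\ell}{1600}.$$

Inactive indices have $p_i=u(h_i)=0$, so summing over the groups proves the bound on $E$.

The lower bound on $W$ follows from $|G|\le w_{\ell(G)}$. For the upper bound, (3.1) gives $4^{\ell_i}\le4u(h_i)+4$ for active $i$. Each level has at most one incomplete group, so

$$W\le\sum_{i\text{ active}}4^{\ell_i}+\sum_{\ell=0}^K(w_\ell-1)4^\ell\le4U+4N+\frac B8\sum_{j\ge0}j4^{-j}.$$

The last series equals $4/9$. #

Define the potential

$$\Phi:=\sum_i\varphi(h_i),\qquad\varphi(\zeta):=\int_0^\zeta u.$$

It is nonnegative, vanishes at $t=0$, and is unchanged by the processing of an event. We shall use Hardy's inequality [8, Theorem 327]: if $\psi$ is square integrable on $[0,t]$ and $\Psi(t')=\int_0^{t'}\psi$, then

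$$\int_0^t\big(\Psi(t')/t'\big)^2\,dt'\le4\int_0^t\psi^2.$$

**Lemma 3.2:** *At every time $t\le t_*$ reached by the procedure, $\int_0^tN\le4\int_0^t\|r\|^2$ and*

$$\Phi(t)+\int_0^t\Big[(g+e/2)^Tp+\tfrac14\|r\|^2+\tfrac14U\Big]\le0.501\|g\|^2\,t. \tag{3.5}$$

*Furthermore, $h_i(t)<t_*$ for all $i$.*

**Proof:** Active indices satisfy $|\xi_i|\ge t$, so $N(t)\le\|\xi(t)\|^2/t^2$. The first assertion is Hardy's inequality, applied to each $r_i$.

Since $q+r=H(p-g)$, $H$ is orthogonal and $\|q\|=\|p\|$, we have

$$q^Tr=\tfrac12\|g\|^2-g^Tp-\tfrac12\|r\|^2. \tag{3.6}$$

Between events, (3.2) gives

$$\dot\Phi=\sum_{i\text{ active}}u(h_i)\big(\operatorname{sign}(\xi_i)r_i-1\big)\le q^Tr+E\|r\|-U.$$

Also $e^Tp\le U+E\sqrt N$. Combining these with (3.6),

$$\dot\Phi+(g+e/2)^Tp\le\tfrac12\|g\|^2-\tfrac12\|r\|^2-\tfrac12U+E\|r\|+\tfrac12E\sqrt N.$$

For the last two terms we use

$$E\|r\|\le2E^2+\frac{\|r\|^2}8,\qquad \frac{E\sqrt N}2\le4E^2+\frac N{64},$$

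and, from (3.3),

$$6E^2\le\frac W{256}\le\frac U{64}+\frac N{64}+\frac B{4608}.$$

It follows that

$$\dot\Phi+(g+e/2)^Tp+\tfrac38\|r\|^2+\tfrac{31}{64}U\le\tfrac12\|g\|^2+\frac B{4608}+\frac N{32}.$$

Now integrate. By the first assertion, $\int N/32\le\int\|r\|^2/8$. Since $B/4608\le0.001\|g\|^2$, we obtain (3.5).

By (2.5), every term on the left of (3.5) is nonnegative. In particular $\Phi\le Bt_*$. Suppose that $h_i\ge t_*$ for some $i$, and let $j:=\lfloor t_*-a_K\rfloor$. Since $t_*-a_K=t_*/2+2$, we have $j\ge t_*/2+1$. As $w_\ell=1$ for $\ell\ge K$, the interval $[a_{K+j-1},a_{K+j}]$ has length one and lies below $t_*$. Thus

$$\Phi\ge u(a_{K+j-1})=4^{K+j-1}-1\ge2^{t_*}B-1>Bt_*,$$

a contradiction. #

**Lemma 3.3:** *The Centering Procedure ends after $O(n^2+n\|g\|^2\ln\ln n)$ operations, and its output satisfies (2.6).*

**Proof:** We begin with the length of the time interval. From $w_\ell\ge(1+\min\{\ell,K-\ell\})/8$ we get

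$$a_K\le1+16\sum_{j=1}^K\frac1j\le17+16\ln K.$$

By (2.5), $K=O(\ln n)$, and therefore

$$t_*=O(\ln\ln n). \tag{3.7}$$

By Lemma 3.2 no level exceeds $K+t_*$. So all levels and group sizes are $O(\ln n)$.

Let $\dot h_{\rm act}$ be the vector of the derivatives (3.2), and put

$$J:=\int\sqrt W\,\|\dot h_{\rm act}\|\,dt,$$

the integral being taken over the part of the run under consideration. By Lemma 3.2 and (3.3), the integrals of $\|r\|^2$, $U$, $N$ and $W$ are all $O(Bt_*)$. Since $\|\dot h_{\rm act}\|^2\le2\|r\|^2+2N$, the Cauchy–Schwarz inequality gives

$$J=O(Bt_*). \tag{3.8}$$

*Work common to all events.* The next event time is found from at most two linear equations per index and one quadratic equation per group. This takes $O(n)$ operations, as does updating $\xi$, $r$ and $\int p$. In a reset, the integer parts in (2.7) are $O(2^\ell)$ and can be found by bisection. A table entry can be located by binary search on $z$. These two tasks take $O(\ln^2n)=O(n)$ operations.

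*Events (E2).* Each costs $O(n)$ operations, because only one stored vector is added to $Hp$. Since the preceding reset of $G$, its membership has not changed and $h_G$ has travelled a distance of at least $d_{\ell(G)}$. The number of these events is thus at most

$$\int\sum_G\frac{\|\dot h_G\|}{d_{\ell(G)}}\,dt=240\int\sum_G2^{\ell(G)}\sqrt{w_{\ell(G)}}\,\|\dot h_G\|\,dt\le240J.$$

*Events (E1) in which an index $i$ leaves a level $\ell\ge0$.* Build each table in order of increasing $\|z\|_1$. Every nonzero $z$ then requires adding or subtracting one column to an earlier entry. By Lemma 3.1 and the inequality $w_\ell\le2^{\ell/2}$, the whole event costs $O(2^{\ell/2}n)$ operations.

During the stay at level $\ell$ that has just ended, $h_i$ moved from $a_\ell$ to $a_{\ell\pm1}$. This distance is at least $1/(2w_\ell)$. Integrating over that stay,

$$2^{\ell/2}\le2w_\ell\,2^{\ell/2}\int|\dot h_i|\,dt\le2\int2^{\ell}|\dot h_i|\,dt.$$

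By (3.3) and the Cauchy–Schwarz inequality, the sum of $2^{\ell/2}$ over all these events is at most $2J$. Their total cost is $O(nJ)$.

*Events (E1) in which an index becomes active.* Each costs $O(n)$ operations. Two activations of one index are separated by a departure from level $0$. Hence there are at most $n+2J$ activations.

These bounds do not depend on the initial part of the run that was chosen. The number of events is therefore finite, and the procedure reaches $t_*$. Including the initial product $Hg$, it uses $O(n^2+nJ)$ operations. The stated cost follows from (3.7), (3.8) and $B<4\|g\|^2$.

It remains to check (2.6). Clearly $\bar p\ge0$. Integrating (2.8) gives

$$H(\bar p-g)=\frac1{t_*}\int_0^{t_*}q\,dt+\frac{\xi(t_*)}{t_*}.$$

The first term is at most $\bar p$ in absolute value. By Lemma 3.2, $|\xi_i(t_*)|=h_i(t_*)+t_*<2t_*$. This proves the second inequality of (2.6). The third follows from (3.5) at $t=t_*$. #

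We now return to the linear program. A superscript "$+$" marks quantities at the point produced by the corrector.

**Lemma 3.4:** *Let $(x,s)\in\mathcal F^0$. Once $P$ is known, the corrector step takes $O(n^2+\lambda n^2\ln\ln n)$ operations. It produces a point of $\mathcal F^0$ with*

$$\mu^+\le\Big(1-\frac{\lambda\sqrt\rho}{36}\Big)\mu,\qquad \rho^+\ge\min\Big\{0.1,\ \Big(1+\frac\lambda{144}\Big)\rho\Big\}. \tag{3.9}$$

**Proof:** We have $\|v-e/2\|^2=\frac54n-e^Tv\le\frac54n$. So the vector $g$ in (2.9) satisfies (2.5) and $\|g\|^2\le\frac54\lambda n$. Lemma 3.3, or the choice $\bar p=0$ when $\|g\|\le2$, gives (2.6) and the operation count. Put

$$\alpha:=\delta\sqrt\lambda=\lambda\sqrt\rho/12,$$

so that $\delta g=\alpha(v-e/2)$.

Since $g+e/2\ge\sqrt\lambda\,v$ and $\bar p\ge0$, (2.6) implies $\delta v^T\bar p\le0.501\,\alpha\|v-e/2\|^2$. Furthermore,

$$\tfrac12\|v-e/2\|^2-v^T(v-e/2)=\tfrac12\big(\|e/2\|^2-\|v\|^2\big)=-\tfrac38n.$$

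Hence

$$v^Tf\le\alpha\Big(-\frac38+0.001\cdot\frac54\Big)n\le-\frac{\alpha n}3.$$

By (2.4), this is the first inequality of (3.9).

Next let $\nu:=v-\delta g/2$. From $v_i\ge\sqrt\rho$ and $\rho\le0.1$,

$$\nu_i=\Big(1-\frac\alpha2\Big)v_i+\frac\alpha4\ge\sqrt\rho+\alpha\Big(\frac14-\frac{\sqrt\rho}2\Big)\ge\sqrt\rho+\frac\alpha{12}>\delta.$$

By (2.4) and (2.6),

$$\tilde x_i+\tilde s_i=2\nu_i+\delta\bar p_i,\qquad|\tilde x_i-\tilde s_i|\le2\delta+\delta\bar p_i.$$

Thus $\min\{\tilde x_i,\tilde s_i\}\ge\nu_i-\delta>0$, and the new point lies in $\mathcal F^0$. The same two relations yield

$$4\tilde x_i\tilde s_i\ge(2\nu_i+\delta\bar p_i)^2-(2\delta+\delta\bar p_i)^2\ge4(\nu_i^2-\delta^2).$$

Finally,

$$\nu_i^2-\delta^2\ge\rho+\frac{\alpha\sqrt\rho}6-\frac{\lambda\rho}{144}=\Big(1+\frac\lambda{144}\Big)\rho.$$

Since $x_i^+s_i^+=\mu\tilde x_i\tilde s_i$ and $\mu^+\le\mu$, the second inequality of (3.9) follows. #

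### 3.2. Analysis of the predictor step

In [15] the corrector makes room for the next predictor step, whose length must then be estimated. Here the corrector reduces the gap itself, so only accepted predictor steps need attention.

**Lemma 3.5:** *Once $P$ is known, the predictor step takes $O(n^2)$ operations. If it is accepted, the new point lies in $\mathcal N_\infty^-(\beta)$ and $\mu$ is multiplied by $1-\theta<1-\theta_{\min}$. That point is either optimal or in $\mathcal F^0$. In the latter case $\ln\rho$ decreases by at most $\ln(0.1/\beta)$.*

**Proof:** After $Pv$ has been computed, $\theta$ is determined by $O(n)$ linear and quadratic inequalities in one variable. Formula (2.4) with $f=-\theta v$ gives the factor $1-\theta$. If $\theta=1$, the gap is zero. Otherwise the neighborhood condition makes all products $x_is_i$ positive. In that case $\rho\le0.1$ before the step and $\rho\ge\beta$ after it. #

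### 3.3. The main theorem

**Theorem 3.6:** *Assume A1 and A2, and let $0<\beta\le0.1$, $0<\theta_{\min}<1$ and $0<\lambda\le1$. Each iteration of the algorithm forms one projection matrix and performs*

$$O(n^2+\lambda n^2\ln\ln n)$$

*further operations, deterministically and with an absolute implied constant.*

*(a) If $(x_0,s_0)\in\mathcal N_\infty^-(\beta)$ and $\theta_{\min}\ge\lambda\sqrt\beta/36$, then all iterates lie in $\mathcal N_\infty^-(\beta)$, and the number of iterations is at most*

$$\Big\lceil\frac{36}{\lambda\sqrt\beta}\,\ln\fra{\mu_0}\epsilon\Big\rceil.$$

*(b) For any $(x_0,s_0)\in\mathcal F^0$, with $\rho_0$ defined by (2.1), the number of iterations is at most*

$$1+\frac{145}\lambda\Big(\ln\frac1{\rho_0}+\frac{\ln(1/\beta)}{\theta_{\min}}\,\ln\frac{\mu_0}\epsilon\Big).$$

*In particular, $\lambda=1$ makes both bounds independent of $n$, with $O(n^2\ln\ln n)$ further operations per iteration. The choice $\lambda=1/\ln\ln n$ gives $O(n^2)$ further operations per iteration.*

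**Proof:** The operation count follows from Lemmas 3.4 and 3.5.

(a) By (3.9), a corrector step never decreases $\rho$. Together with Lemma 3.5, this keeps the iterates in $\mathcal N_\infty^-(\beta)$. By the same lemmas, each iteration multiplies $\mu$ by at most

$$1-\lambda\sqrt\beta/36\le\exp(-\lambda\sqrt\beta/36).$$

(b) Put $L:=\ln(\mu_0/\epsilon)$. We count the iterations after which $\mu>\epsilon$ still holds; there is only one other iteration. No step increases $\mu$. Hence at most $L/\theta_{\min}$ of the counted iterations accept the predictor.

A corrector step at a point with $\rho\ge0.09$ lowers $\ln\mu$ by at least $\lambda/120$. There are at most $120L/\lambda$ such steps.

A corrector step at a point with $\rho<0.09$ raises $\ln\rho$ by at least $\ln(1+\lambda/144)\ge\lambda/145$. We always have $\rho\le0.1$, and only accepted predictor steps lower $\rho$. By Lemma 3.5, the number of these corrector steps is at most

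$$\frac{145}\lambda\Big(\ln\frac{0.1}{\rho_0}+\frac L{\theta_{\min}}\ln\frac{0.1}\beta\Big).$$

The first two counts add up to at most $145L\ln10/(\lambda\theta_{\min})$. Adding the third proves (b). #

**Remark:** The value $\theta_{\min}=0.1$ suggested in [15] always meets the condition in (a). The tables are needed only for the operation count. If they are omitted and all $w_\ell$ are set to $1$, the same proofs give $t_*=O(\ln n)$ and a corrector costing $O(n^2+\lambda n^2\ln n)$ operations.
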